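\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Regret}{\textnormal{Regret}}
\newcommand{\Err}{\textnormal{Err}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}

\title{Regret Bounds for All Horizons at Once in Arbitrary MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that is never reset has to decide how far ahead to look. Average-reward regret fixes an infinite horizon, and its known bounds need communication assumptions; $\gamma$-regret needs none, but leaves the choice of $\gamma$ open. We compare the learner with the reward rate that can be sustained from its current state with a shortfall of at most $H$, for all $H$ at once. For arbitrary MDPs with $S$ states and $A$ actions, we give a polynomial-time algorithm with one parameter $L$ whose $T$-step regret is $\tilde O(SAL+(1+H)T/L)$ for every $H$. This is the exact trade-off between horizons: given any learner, a single $L$ matches its worst-case regret at every $H$, up to logarithmic factors. As a special case, the minimax average-reward regret in multichain MDPs with bias span at most $H$ is $\tilde\Theta(\sqrt{HSAT})$. The algorithm uses a discount factor that increases with its value estimate. In contrast, we show that a learner that is minimax optimal for $\gamma$-regret suffers $\tilde\Omega(T^{2/3})$ already at $H=1$, however $\gamma$ is tuned.
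\end{abstract}

\section{Introduction}
In non-episodic reinforcement learning, a learner acts for $T$ steps in an unknown Markov decision process (MDP) and is never restarted. The usual benchmark is the optimal long-run average reward. The resulting theory is sharp, but it assumes that the MDP is weakly communicating, and its bounds are informative only when $T$ is large compared with the time that an optimal policy needs to pay off.

\citet{liu2020} illustrated the second limitation with a poor region joined to a rich one by a long and costly corridor. Whether the crossing is worthwhile depends on the time budget. They asked for a spectrum of measures covering different budgets, and proposed $\gamma$-regret, which compares each reward with the normalized discounted value of the current state. Its minimax rate is now known for each fixed $\gamma$. This leaves the motivating question open. The learner does not know the length of the corridor, and different parts of an MDP may call for different horizons. What can one learner guarantee for all horizons together?

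We answer this question for arbitrary finite MDPs. Our measure $\Regret^H(T)$ uses the best reward rate that can be kept up from the current state without falling more than $H$ behind in expectation. It increases with $H$, and for large $H$ it is the average-reward regret. Our results are as follows.
\begin{itemize}
\item One algorithm has $\Regret^H(T)=\tilde O(SAL+(1+H)T/L)$ for all $H$ simultaneously (Theorem~\ref{thm:ub}). There is no further lower-order term and no assumption on the MDP.
\item No learner improves on this family of bounds by more than logarithmic factors (Theorem~\ref{thm:lb1} and Corollary~\ref{cor}). A known horizon costs $\sqrt{HSAT}$, whereas a learner that is optimal for short horizons must pay $H\sqrt{SAT}$.
\item The average-reward regret is $\tilde O(\sqrt{(1+H)SAT})$ in every MDP that has an optimal policy of bias span at most $H$, when $H$ is known. To our knowledge this is the first such bound that covers all multichain MDPs.
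\item Choosing $\gamma$ from $T$ and minimizing $\gamma$-regret cannot achieve these rates (Theorem~\ref{thm:lb2}).
\end{itemize}

\section{Preliminaries}
An MDP has a state space $\cS$ of size $S$ and $A$ actions. Each pair $z=(s,a)$ has a next-state distribution $P_z$ and a reward distribution on $[0,1]$ with mean $\bar r_z$, both unknown. The learner starts at an arbitrary $s_0$. At step $t=0,\dots,T-1$ it takes action $a_t$, receives $r_t$, and moves to $s_{t+1}$. For a stationary, possibly randomized policy $\pi$, we write $P^\pi$ and $\bar r^\pi$ for its transition matrix and mean rewards. The letters $C$ and $c$ denote positive universal constants that may change between lines, and $x_\pm=\max(\pm x,0)$.

Let $V^{*,\gamma}_s$ be the optimal $\gamma$-discounted value and $\rho^*_s$ the optimal long-run average reward, or gain, from $s$. The two measures considered by \citet{liu2020} are
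\[
\Regret_\gamma(T)=\sum_{t<T}\big((1-\gamma)V^{*,\gamma}_{s_t}-r_t\big),\qquad
\Regret_*(T)=\sum_{t<T}\big(\rho^*_{s_t}-r_t\big).
\]
These cannot both be sublinear in every MDP, as the two-state example in Appendix~\ref{app:lb2} shows. A discounted value gives credit for a quick reward that must be paid back later. To compare horizons we therefore count only rates that can be kept up.

For $H\ge0$, call $g:\cS\to[0,1]$ \emph{$H$-sustainable} if there are a stationary policy $\pi$ and a function $h:\cS\to[0,H]$ with
\begin{align}
g\le P^\pi g,\qquad g+h\le \bar r^\pi+P^\pi h. \label{eq:sus}
\end{align}
The first inequality says that the promised rate does not decline in expectation. The second implies that the expected shortfall $\E\sum_{t<\tau}(g(s_t)-r_t)$ is at most $H$ at every bounded stopping time $\tau$. Define
\[
\rho^H_s=\sup\{g(s): g\text{ is $H$-sustainable}\},\qquad
\Regret^H(T)=\sum_{t<T}\big(\rho^H_{s_t}-r_t\big).
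\]
The benchmark $\rho^H$ is related to the three usual notions of horizon.
\begin{itemize}
\item \emph{Average reward.} The gain and bias of any stationary policy satisfy \eqref{eq:sus} with equality, after shifting the bias \citep[Section~8.2]{puterman1994}. So $\rho^H$ dominates the gain of every policy whose bias has span at most $H$. Summing \eqref{eq:sus} along a trajectory gives $\rho^H\le\rho^*$. Hence $\Regret^H=\Regret_*$ as soon as some gain-optimal policy has bias span at most $H$.
\item \emph{Discounting.} If $H=1/(1-\gamma)$, then $\rho^H_s$ is at least the minimum of $(1-\gamma)V^{*,\gamma}$ over the states that a $\gamma$-optimal policy can reach from $s$, including $s$. Take $h=\gamma V^{*,\gamma}$.
\item \emph{Finite horizon.} Let $U_k$ be the optimal $k$-step value. For an integer $H\ge1$ we have $\rho^H\ge g:=\min_sU_H(s)/H$. Take $h=\max_{0\le k<H}(U_k-kg)$ and a policy that is greedy for $h$.
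\end{itemize}
For a given learner and given $S,A,T$, let $\cR^H$ and $\cR_\gamma$ be the suprema of $\E[\Regret^H(T)]$ and $\E[\Regret_\gamma(T)]$ over all MDPs and initial states.

\section{Related Work}
For $\gamma$-regret, the bounds of \citet{liu2020} were sharpened to $\tilde\Theta(\sqrt{SAT/(1-\gamma)})$ for large $T$ by \citet{he2021}; see also \citet{ji2023}.

Average-reward regret has been studied in communicating or weakly communicating MDPs, where $\rho^*$ is constant \citep{jaksch2010,bartlett2009,fruit2018a}. With $H$ the optimal bias span, the rate $\sqrt{HSAT}$ was attained by \citet{zhang2019}, and efficiently and without knowledge of $H$ by \citet{boone2024}. The sharpest bound we know of is $\tilde O(\sqrt{HSAT}+HS^2A)$ for known $H$, due to \citet{zamir2026}, who obtain it through $\gamma$-regret. They also show that not knowing $H$ forces a larger lower-order term. \citet{fruit2018b} allow additional states, but their bound depends on the diameter of a communicating part in which the learner operates. In our setting $\rho^*_{s_t}$ may change along the trajectory.

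Competing with the policies that pay off within a prescribed time goes back to \citet{kearns2002} and \citet{brafman2002}, and span-constrained planning appears in \citet{fruit2018a}. \citet{dong2022} compete with every policy at rate $T^{4/5}$, with a constant that depends on that policy's averaging time, in a more general non-Markov model. With a generative model, \citet{zurek2025} prove oracle inequalities over all policies, and \citet{zurek2024} treat multichain MDPs, where a transient-time parameter is needed in addition to the span. Our bounds need no such parameter. On the other hand, exploration costs reward in our setting, so adapting to the horizon has a price in the leading term.

\section{Lower Bounds}
We give two lower bounds, both proved in the appendix. In this section $S\ge80$ is even, $A\ge3$, and the learner is arbitrary and may be randomized. The first bound says that accuracy at short horizons has to be paid for at long ones.

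\begin{theorem}\label{thm:lb1}
For every $T\geq1$ and $H\ge2\log_2S$,
\[
\cR^H\ge c\min\left\{T,\ \frac{HSAT}{\cR^0}\right\}.
\]
\end{theorem}
Since $\cR^0\le\cR^H$, this includes $\cR^H\ge c\min\{T,\sqrt{HSAT}\}$. The second bound concerns learners with small $\gamma$-regret.

\begin{theorem}\label{thm:lb2}
For every $T\geq1$ and $\gamma\in[0,1)$ we have $\cR^1+\cR_\gamma\ge(1-\gamma)T/8-1$. If $1/(1-\gamma)\ge2\log_2S$, then also
\[
\cR_\gamma\ge c\min\left\{T,\ \frac{SAT}{(1-\gamma)\cR^0}\right\}.
\]
\end{theorem}
To interpret it, fix $S$ and $A$, and let $\gamma$ depend on $T$ in any way. Suppose that $\cR_\gamma$ is $o(T)$ and has the optimal order $\tilde O(\sqrt{T/(1-\gamma)})$. If $1/(1-\gamma)$ is below $T^{1/3}$ by a large enough polylogarithmic factor, the first inequality gives $\cR^1=\Omega(T^{2/3})$. Otherwise the second gives $\cR^1\ge\cR^0=\tilde\Omega(T^{2/3})$.

\section{Upper Bounds}
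Fix $L\ge2$ and $\delta\in(0,1)$. Let $\eta=1/L$ and $\iota=\ln(10SAT/\delta)$. For $r\in[0,1]$ and $q\in[1,e]$, define
\[
B(r,q)=q-\eta\,\frac{r-\ln q}{q}.
\]
This is the continuation value needed to justify a value $q$ after a reward $r$. It is affine in $r$, and
\begin{align}
\partial_qB(r,q)=1+\eta\,\frac{1+r-\ln q}{q^2}\in[1,2]. \label{eq:slope}
\end{align}
Algorithm~\ref{alg} keeps a value $Q(z)$ and a list of samples $\mathcal D(z)$ for each pair. At all times, $V(s)=\max_aQ(s,a)$, and the \emph{balance} of $z$ is
\[
Z(z)=24\iota+\sum_{(r,s')\in\mathcal D(z)}\big(V(s')-B(r,Q(z))+\eta^2\big),
\]
evaluated with the current $Q$ and $V$.

\begin{algorithm}[tb]
\caption{Optimistic Value Iteration with Value-Dependent Discounting}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $T$, $L$, $\delta$
\State $Q(z)\gets e$ and $\mathcal D(z)\gets$ the empty list, for every pair $z$
\For{$t=0,\dots,T-1$}
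\State take $a_t\in\arg\max_aQ(s_t,a)$ and append $(r_t,s_{t+1})$ to $\mathcal D(s_t,a_t)$
\While{some pair $z$ has $Z(z)<0$}
\State $Q(z)\gets Q(z)-1/T$
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

Three features of the algorithm matter for the analysis.
\begin{itemize}
\item The estimated reward rate is $v=\ln Q$. For a deterministic transition to a state of rate $v'$, the equation $B(r,e^v)=e^{v'}$ reads $v=(1-\gamma_v)r+\gamma_vv'+O(\eta^2)$, where $\gamma_v=1-\eta e^{-2v}$. The learner is thus more patient where it expects more.
\item Next states are averaged on the exponential scale. This makes the learner mildly risk-seeking, and a bonus of order $\iota/n$ after $n$ samples then suffices.
\item Values only decrease, and they stay in $[1,e]$. Indeed, if $V\geq1$ and $Q(z)<1+1/T$, then $B(r,Q(z))\le1+2/T$ and $Z(z)>0$. So there are at most $2SAT$ decrements in total, and the running time is polynomial in $S,A,T$.
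\end{itemize}

\begin{theorem}\label{thm:ub}
In every MDP, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\[
\sum_{t<T}r_t\ \ge\ \sum_{t<T}\,\sup_{H\ge0}\left(\rho^H_{s_t}-\frac{C(1+H)}{L}\right)-CSAL\iota^7.
\]
In particular, $\Regret^H(T)\le C\big(SAL\iota^7+(1+H)T/L\big)$ for all $H\ge0$ simultaneously.
\end{theorem}
Note that the horizon may be chosen separately at every step.

\begin{corollary}\label{cor}
Algorithm~\ref{alg} has the following guarantees, the first two with probability at least $1-\delta$.
\begin{itemize}
\item[(i).] Given $H$, a suitable $L$ yields $\Regret^H(T)\le C\sqrt{(1+H)SAT\iota^7}$. This bounds $\Regret_*(T)$ in every MDP with a gain-optimal policy of bias span at most $H$.
\item[(ii).] With $L=\max\{2,\sqrt{T/(SA)}\}$, we have $\Regret^H(T)\le C(\iota^7+H)\sqrt{SAT}$ for all $H$.
\item[(iii).] Let $S\ge80$ be even, $A\ge3$, $T>SA$ and $\delta=1/T$. For any learner, with worst-case regrets $(\cR^H)_{H\ge0}$, there is one $L$ for which Algorithm~\ref{alg} has $\E[\Regret^H(T)]\le C\iota^7\cR^H$ in all MDPs and for all $H$.
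\end{itemize}
\end{corollary}
The bound on $\Regret_*$ in (i) matches the lower bound of \citet{jaksch2010} up to logarithmic factors.

\subsection{Proof of Theorem~\ref{thm:ub}}
We may assume that each pair $z$ has its own independent sequence of i.i.d.\ samples $(r_{z,i},s'_{z,i})_{i\ge1}$, and that its $i$th visit reveals the $i$th sample. Let $\hat r_{z,n}$ and $\hat P_{z,n}$ be the empirical mean reward and next-state distribution of the first $n$ samples. Let $Q_t,V_t,Z_t$ be the algorithm's quantities at the start of step $t$, and let $N_t(z)$ count the visits to $z$ before that step. Write $z_t=(s_t,a_t)$, $P_t=P_{z_t}$, $\bar r_t=\bar r_{z_t}$, and let $\Var_t(f)$ be the variance of $f$ under $P_t$. Define
\begin{align*}
&n_t=\max\{1,N_t(z_t)\}, &&\varepsilon_t(f)=\max_{n_t\le n\le T}\big|(\hat P_{z_t,n}-P_t)f\big|,\\
&D_t(f)=B(\bar r_t,f(s_t))-P_tf, &&\Err_I(f)=\sum_{t\in I}\varepsilon_t(f)+\Big|\sum_{t\in I}\big(f(s_{t+1})-P_tf\big)\Big|,
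\end{align*}
where $I$ is an interval of $I_{\rm all}=\{0,\dots,T-1\}$. Both $\varepsilon_t$ and $\Err_I$ are seminorms that vanish on constants. For each $z$ we have $\sum_{t:z_t=z}1/n_t\le2+\ln T\le\iota$.

We need three lemmas, whose proofs are in the appendix. The first replaces all the benchmarks by one function.

\begin{lemma}\label{lem:w}
There are a function $w:\cS\to[1,e]$ and actions $(a^w_s)_{s\in\cS}$, depending only on the MDP and $\eta$, such that for all $s$ and $H\ge0$, with $z=(s,a^w_s)$,
\[
B(\bar r_z,w(s))\le\big(P_z\sqrt w\big)^2,\qquad \ln w(s)\ge\rho^H_s-C\eta(1+H).
\]
\end{lemma}

\begin{lemma}\label{lem:std}
With probability at least $1-6SATe^{-\iota}$, the following hold.
\begin{itemize}
\item[(i).] $\eta|\hat r_{z,n}-\bar r_z|\le\eta^2+\iota/n$ for all $z$ and $1\le n\le T$, and $\sum_t(\bar r_t-r_t)\le\eta T+\iota/\eta$.
\item[(ii).] $\sum_{i\le n}\big(w(s'_{z,i})-B(r_{z,i},w(s))+\eta^2\big)\ge-22\iota$ for all $n$ and all $z=(s,a^w_s)$.
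\item[(iii).] For all pairs $z$ and intervals $I$,
\[
\sum_{t\in I:\,z_t=z}\big(V_t(s_{t+1})-B(r_t,V_t(s_t))+D_t(V_t)\big)\le\sum_{t\in I:\,z_t=z}\big(\Var_t(V_t)+\eta^2\big)+3\iota.
\]
\item[(iv).] $\sum_t\big(P_tV_t^2-V_t(s_{t+1})^2\big)\le\frac12\sum_t\Var_t(V_t)+60\iota$.
\end{itemize}
\end{lemma}

The third lemma holds for all functions, so it applies to functions that depend on the whole trajectory. Let $J=\lceil\log_2T\rceil$, so that $J+1\le2\iota$. For $f:\cS\to[0,2]$ and $y\in\{1,\frac12,\dots,2^{-J}\}$, define the \emph{slices} and the \emph{energy} of $f$ by
\[
f_y=\min\{(f-y)_+,\,y\},\qquad \cE_t(f)=\sum_y\frac{\Var_t(f_y)}{y}.
\]
We have $f=\sum_yf_y+\min\{f,2^{-J}\}$. Since $\sum_yy\le2$, the Cauchy--Schwarz inequality gives
\begin{align}
\Var_t(f)\le4\cE_t(f)+2/T^2. \label{eq:varenergy}
\end{align}

\begin{lemma}\label{lem:unif}
Fix $0<\lambda\le1/(16\iota)$, and let $\kappa_I(f)=\iota\|f\|_1+\sum_{t\in I}1/n_t$. With probability at least $1-4e^{-\iota}$, for all intervals $I$ and all $f:\cS\to[0,2]$,
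\begin{itemize}
\item[(i).] $\Err_I(f)\le\lambda\sum_{t\in I}\Var_t(f)+CSA\iota^2/\lambda$;
\item[(ii).] $\Err_I(f)\le2\lambda\sum_{t\in I}\cE_t(f)+C\iota\,\kappa_I(f)/\lambda$;
\item[(iii).] $\sum_{t\in I}\cE_t(f)\le8\iota\sum_{t\in I}\big(f(s_t)-P_tf\big)_++C\iota^2\kappa_I(f)/\lambda$.
\end{itemize}
\end{lemma}

We work on the events of Lemmas~\ref{lem:std} and~\ref{lem:unif}, which hold together with probability at least $1-\delta$. The deterministic number $\lambda$ is chosen at the end, and no constant before that point depends on it.

\paragraph{Optimism.}
We claim that $Q(s,a^w_s)\ge w(s)$ for all $s$ throughout the run. This holds initially. Suppose it holds at some moment, so that $V\ge w$. If $Q(s,a^w_s)<w(s)+1/T$, then \eqref{eq:slope} and Lemma~\ref{lem:std}.(ii) give $Z(s,a^w_s)\ge24\iota-22\iota-2\ge0$. So no decrement can violate the claim, and $V_t\ge w$ for every $t$.

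\paragraph{Bellman residuals.}
If $n=N_v(z)\ge1$, the definition of the balance says that
\begin{align}
B(\hat r_{z,n},Q_v(z))-\hat P_{z,n}V_v=\eta^2+\frac{24\iota-Z_v(z)}{n}. \label{eq:balance}
\end{align}
Let $\bar Z(z)=\max_vZ_v(z)\ge24\iota$. We have $Z_t\ge0$, $Q_t(z_t)=V_t(s_t)$ and $Q_v(z_t)\le V_v(s_t)$. Thus \eqref{eq:balance} and Lemma~\ref{lem:std}.(i) give, for all $v\ge t$,
\begin{align}
D_t(V_t)_+&\le\varepsilon_t(V_t)+2\eta^2+25\iota/n_t, \label{eq:Dplus}\\
D_t(V_v)_-&\le\varepsilon_t(V_v)+\eta^2+\big(\iota+\bar Z(z_t)\big)/n_t. \label{eq:Dminus}
\end{align}
When the pair has no samples, these hold because $|D_t|\le3$ and $n_t=1$.

Next we bound the balances. Immediately after $Q(z)$ is decremented, $Z(z)<2$ by \eqref{eq:slope}. Decrements of other pairs do not increase $Z(z)$. A visit to $z$ at step $t$ adds $V_t(s_{t+1})-B(r_t,V_t(s_t))+\eta^2$ to it. Apply Lemma~\ref{lem:std}.(iii) from the last decrement of $z$, or from time $0$ if there was none. This yields
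\begin{align}
\sum_z\bar Z(z)\le27SA\iota+\Lambda+2\eta^2T,\qquad\text{where}\quad\Lambda=\sum_t\big(\Var_t(V_t)+D_t(V_t)_-\big). \label{eq:Z}
\end{align}

\paragraph{The regret.}
Writing $q=V_t(s_t)\in[1,e]$, we have
\begin{align*}
P_tV_t^2-q^2&=2q(P_tV_t-q)+P_t(V_t-q)^2\\
&\stackrel{(a)}{\ge}2\eta(\ln q-\bar r_t)-2qD_t(V_t)+\Var_t(V_t)\\
&\ge2\eta(\ln q-\bar r_t)-6D_t(V_t)_++2D_t(V_t)_-+\Var_t(V_t),
\end{align*}
where (a) uses the definitions of $B$ and $D_t$. Since $V_t$ decreases in $t$, we have $\sum_t(V_t(s_{t+1})^2-V_t(s_t)^2)\le e^2(S+1)$. Summing over $t$ and using optimism, Lemma~\ref{lem:std}.(iv) and \eqref{eq:Dplus}, we obtain
\begin{align}
2\eta\sum_t\big(\ln w(s_t)-\bar r_t\big)+\frac\Lambda2\le6\sum_t\varepsilon_t(V_t)+C(SA\iota^2+\eta^2T). \label{eq:main}
\end{align}
It remains to show that the term $\Lambda/2$ pays for the estimation error.

\paragraph{The estimation error.}
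For $0\le j\le J$, split $I_{\rm all}$ into consecutive intervals of length $2^j$, the last possibly shorter, and call these the intervals of level $j$. Let $V_t^{(j)}=V_{\max I}$, where $I$ is the level-$j$ interval containing $t$. Then $V_t^{(0)}=V_t$ and $V_t^{(J)}=V_{T-1}$.

For $I$ of level $j<J$, the function $\Delta_I=V_t^{(j)}-V_t^{(j+1)}$ is the same for all $t\in I$ and takes values in $[0,2]$. Within one level, these functions are the decreases of $V$ over disjoint periods, so their $\ell_1$ norms sum to at most $2S$. Below, $\sum_I$ runs over the intervals of all levels $j<J$, each level counted separately. Hence
\begin{align}
\sum_I\kappa_I(\Delta_I)\le6SA\iota^2. \label{eq:kappa}
\end{align}
Define the total error and the total energy by
\[
\Gamma=\Err_{I_{\rm all}}(V_{T-1})+\sum_I\Err_I(\Delta_I),\qquad \cE=\sum_I\sum_{t\in I}\cE_t(\Delta_I).
\]
By the triangle inequality, $\sum_t\varepsilon_t(V_t^{(j)})\le\Gamma$ for every $j$, including $j=0$.

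We first bound $\Gamma$ in terms of $\cE$. Since $V_t-V_{T-1}$ is a sum of $J$ of the functions $\Delta_I$, \eqref{eq:varenergy} gives $\sum_t\Var_t(V_{T-1})\le2\Lambda+8J\cE+4J^2$. Apply Lemma~\ref{lem:unif}.(i) to $V_{T-1}-1$ and Lemma~\ref{lem:unif}.(ii) to each $\Delta_I$. With \eqref{eq:kappa}, this gives
\begin{align}
\Gamma\le C\lambda(\Lambda+\iota\cE)+CSA\iota^3/\lambda. \label{eq:Gamma}
\end{align}

We now bound $\cE$ in terms of $\Gamma$. Put $\Xi=\Gamma+\iota(\Lambda+\eta^2T)+SA\iota^2$. By \eqref{eq:Dminus} and \eqref{eq:Z},
\begin{align}
\sum_tD_t(V_t^{(j)})_-\le C\Xi\qquad\text{for every }j. \label{eq:neg}
\end{align}
Since $\partial_qB\ge1$, for $t$ in an interval $I$ of level $j<J$ we have
\begin{align}
\Delta_I(s_t)-P_t\Delta_I\le D_t(V_t^{(j)})-D_t(V_t^{(j+1)}). \label{eq:drift}
\end{align}
Consequently, for every $j$,
\[
\sum_tD_t(V_t^{(j)})\stackrel{(a)}{\le}\sum_tD_t(V_t)+\sum_I\big(\Err_I(\Delta_I)+\|\Delta_I\|_1\big)\stackrel{(b)}{\le}C\Xi.
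\]
In (a) we summed \eqref{eq:drift} over the levels below $j$ and telescoped $\Delta_I(s_{t+1})-\Delta_I(s_t)$ within each interval. In (b) we used \eqref{eq:Dplus} and \eqref{eq:kappa}. Together with \eqref{eq:neg}, this shows that $\sum_t|D_t(V_t^{(j)})|\le C\Xi$ for every $j$. Using \eqref{eq:drift} again,
\[
\sum_I\sum_{t\in I}\big(\Delta_I(s_t)-P_t\Delta_I\big)_+\le C\iota\,\Xi.
\]
Lemma~\ref{lem:unif}.(iii) and \eqref{eq:kappa} now give $\cE\le C\iota^2\Xi+CSA\iota^4/\lambda$. Substituting into \eqref{eq:Gamma},
\[
\Gamma\le C_0\lambda\iota^4(\Gamma+\Lambda+\eta^2T)+CSA(\iota^5+\iota^3/\lambda)
\]
for a universal $C_0\ge2$. Choose $\lambda=1/(13C_0\iota^4)$. Then
\[
\sum_t\varepsilon_t(V_t)\le\Gamma\le\frac{\Lambda+\eta^2T}{12}+CSA\iota^7.
\]

When this is inserted into \eqref{eq:main}, $\Lambda$ cancels. Dividing by $2\eta$ and using Lemma~\ref{lem:std}.(i), we arrive at
\[
\sum_t\big(\ln w(s_t)-r_t\big)\le C\big(SAL\iota^7+T/L\big).
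\]
The theorem follows from the lower bound on $\ln w$ in Lemma~\ref{lem:w}. \qed

\section{Technical Discussions}
\subsection{Converting $\gamma$-Regret to $\Regret^H$}
A discounted sum of \eqref{eq:sus} shows that $(1-\gamma)V^{*,\gamma}\ge\rho^H-(1-\gamma)H$. Therefore
\[
\Regret^H(T)\le\Regret_\gamma(T)+(1-\gamma)HT.
\]
With the minimax bound on $\gamma$-regret and the best $\gamma$, this gives $\tilde O((HSA)^{1/3}T^{2/3})$ for $H\geq1$ and large $T$. By Theorem~\ref{thm:lb2}, the exponent is not an artifact of the conversion. For $\Regret_*$ in weakly communicating MDPs, \citet{zamir2026} avoid this loss because the span of $V^{*,\gamma}$ stays bounded as $\gamma\to1$. When $\rho^*$ is not constant, that span grows like $1/(1-\gamma)$.

Like $\gamma$-regret, $\Regret^H$ is evaluated along the learner's own trajectory. It does not charge for opportunities lost through an irreversible move. Some concession of this kind is unavoidable, since any untried action may lead to a trap.

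\subsection{Lower Bound Proof Techniques}
Both constructions use the two-state component of \citet{jaksch2010} and the change of measure of \citet{auer2002}. We add safe actions, so that testing the slow components is costly relative to $\rho^0$. The resulting product form of the trade-off is familiar from bandits \citep{lattimore2015}.

Theorem~\ref{thm:lb1} is consistent with the prior-free bound of \citet{boone2024}. The optimal bias span is of order $H$ in all our instances, so their bound permits regret $\sqrt{HSAT}$ even against $\rho^0$. We leave open whether the rate in Corollary~\ref{cor}.(i) can be attained for $\Regret_*$ alone, for large $T$, without knowing $H$.

\subsection{Upper Bound Proof Techniques}
Discount rates that depend on utility are classical in economics \citep{koopmans1960,uzawa1968}. Their role here is to produce the variance term on the left of \eqref{eq:main}. Bonuses of order $1/n$ and risk-seeking values have been used for Bayesian exploration by \citet{kolter2009} and \citet{odonoghue2021}, respectively.

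A standard treatment of $(\hat P-P)V_t$ would lead to a term $S^2AL$. Since $L$ grows like $\sqrt T$, this would spoil the leading order. \citet{zhang2024} remove such terms in episodic MDPs by using independent samples at different stages, which are not available here. We instead compare $V_t$ with a chain of later value functions, extending the idea of a reference value function \citep{zhang2020}. A slice of height $y$ of an increment $\Delta$ is supported on at most $\|\Delta\|_1/y$ states, so a union bound over it is affordable. Dyadic slicing is borrowed from the study of Sobolev inequalities \citep{bakry1995}. We have not optimized the power of $\iota$.

\begin{thebibliography}{99}\small
\bibitem[Auer et~al.(2002)]{auer2002} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
\bibitem[Bakry et~al.(1995)]{bakry1995} D.~Bakry, T.~Coulhon, M.~Ledoux, and L.~Saloff-Coste. Sobolev inequalities in disguise. \emph{Indiana Univ. Math. J.}, 1995.
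\bibitem[Bartlett and Tewari(2009)]{bartlett2009} P.~Bartlett and A.~Tewari. REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. \emph{UAI}, 2009.
\bibitem[Boone and Zhang(2024)]{boone2024} V.~Boone and Z.~Zhang. Achieving tractable minimax optimal regret in average reward MDPs. \emph{NeurIPS}, 2024.
\bibitem[Brafman and Tennenholtz(2002)]{brafman2002} R.~Brafman and M.~Tennenholtz. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. \emph{JMLR}, 2002.
\bibitem[Dong et~al.(2022)]{dong2022} S.~Dong, B.~Van Roy, and Z.~Zhou. Simple agent, complex environment: Efficient reinforcement learning with agent states. \emph{JMLR}, 2022.
\bibitem[Freedman(1975)]{freedman1975} D.~Freedman. On tail probabilities for martingales. \emph{Ann. Probab.}, 1975.
\bibitem[Fruit et~al.(2018a)]{fruit2018a} R.~Fruit, M.~Pirotta, A.~Lazaric, and R.~Ortner. Efficient bias-span-constrained exploration-exploitation in reinforcement learning. \emph{ICML}, 2018.
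\bibitem[Fruit et~al.(2018b)]{fruit2018b} R.~Fruit, M.~Pirotta, and A.~Lazaric. Near optimal exploration-exploitation in non-communicating Markov decision processes. \emph{NeurIPS}, 2018.
\bibitem[He et~al.(2021)]{he2021} J.~He, D.~Zhou, and Q.~Gu. Nearly minimax optimal reinforcement learning for discounted MDPs. \emph{NeurIPS}, 2021.
\bibitem[Jaksch et~al.(2010)]{jaksch2010} T.~Jaksch, R.~Ortner, and P.~Auer. Near-optimal regret bounds for reinforcement learning. \emph{JMLR}, 2010.
\bibitem[Ji and Li(2023)]{ji2023} X.~Ji and G.~Li. Regret-optimal model-free reinforcement learning for discounted MDPs with short burn-in time. arXiv:2305.15546, 2023.
\bibitem[Kearns and Singh(2002)]{kearns2002} M.~Kearns and S.~Singh. Near-optimal reinforcement learning in polynomial time. \emph{Machine Learning}, 2002.
\bibitem[Kolter and Ng(2009)]{kolter2009} J.~Z. Kolter and A.~Ng. Near-Bayesian exploration in polynomial time. \emph{ICML}, 2009.
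\bibitem[Koopmans(1960)]{koopmans1960} T.~Koopmans. Stationary ordinal utility and impatience. \emph{Econometrica}, 1960.
\bibitem[Lattimore(2015)]{lattimore2015} T.~Lattimore. The Pareto regret frontier for bandits. \emph{NeurIPS}, 2015.
\bibitem[Liu and Su(2020)]{liu2020} S.~Liu and H.~Su. Regret bounds for discounted MDPs. arXiv:2002.05138, 2020.
\bibitem[O'Donoghue(2021)]{odonoghue2021} B.~O'Donoghue. Variational Bayesian reinforcement learning with regret bounds. \emph{NeurIPS}, 2021.
\bibitem[Puterman(1994)]{puterman1994} M.~Puterman. \emph{Markov Decision Processes}. Wiley, 1994.
\bibitem[Uzawa(1968)]{uzawa1968} H.~Uzawa. Time preference, the consumption function, and optimum asset holdings. In \emph{Value, Capital and Growth}, 1968.
\bibitem[Zamir et~al.(2026)]{zamir2026} G.~Zamir, M.~Zurek, and Y.~Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.
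\bibitem[Zhang and Ji(2019)]{zhang2019} Z.~Zhang and X.~Ji. Regret minimization for reinforcement learning by evaluating the optimal bias function. \emph{NeurIPS}, 2019.
\bibitem[Zhang et~al.(2020)]{zhang2020} Z.~Zhang, Y.~Zhou, and X.~Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. \emph{NeurIPS}, 2020.
\bibitem[Zhang et~al.(2024)]{zhang2024} Z.~Zhang, Y.~Chen, J.~Lee, and S.~Du. Settling the sample complexity of online reinforcement learning. \emph{COLT}, 2024.
\bibitem[Zurek and Chen(2024)]{zurek2024} M.~Zurek and Y.~Chen. Span-based optimal sample complexity for weakly communicating and general average reward MDPs. \emph{NeurIPS}, 2024.
\bibitem[Zurek and Chen(2025)]{zurek2025} M.~Zurek and Y.~Chen. Span-agnostic optimal sample complexity and oracle inequalities for average-reward RL. arXiv:2502.11238, 2025.
\end{thebibliography}

\appendix
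\section{Proof of Theorem~\ref{thm:lb1}}\label{app:lb1}
We start with the part shared by both lower bounds. Let $m=S/2$. There are low states $x_0,\dots,x_{m-1}$ and high states $y_0,\dots,y_{m-1}$, and $s_0=x_0$. At $x_i$, actions $1$ and $2$ are \emph{moves} to $x_{2i\bmod m}$ and $x_{(2i+1)\bmod m}$. Every low state can be reached from every other in at most $\lceil\log_2m\rceil\le\log_2S$ moves.

The other $K=m(A-2)\ge\max\{40,SA/6\}$ pairs at low states are \emph{probes}. Given $q\le1/4$, put
\[
\epsilon=\min\left\{\frac12,\ \frac{K}{20000\,q\,\cR^0}\right\}.
\]
In the MDP $M_0$, a probe at $x_i$ pays $0$, leads to $y_i$ with probability $q(1-\epsilon)$, and otherwise stays at $x_i$. For a probe $z$, the MDP $M_z$ differs only in that this probability is $q(1+\epsilon)$ at $z$. Let $N_z$ count the plays of $z$, and let $N$ count the plays of all probes. We claim that
\begin{align}
\E_0[N]\le3\cR^0/\epsilon\quad\Longrightarrow\quad\E_z[N_z]\le T/20\ \text{ for some probe }z. \label{eq:test}
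\end{align}
The Kullback--Leibler divergence between Bernoulli laws with means $u$ and $v$ is at most $(u-v)^2/(v(1-v))$, which here is at most $8q\epsilon^2$. The chain rule and Pinsker's inequality give $\E_z[N_z]\le\E_0[N_z]+T\sqrt{4q\epsilon^2\E_0[N_z]}$. By Jensen's inequality, the average of the right side over $z$ is at most $T/K+T\sqrt{12q\epsilon\cR^0/K}\le T/20$. This proves \eqref{eq:test}.

For Theorem~\ref{thm:lb1}, take $q=1/H$. Moves pay $1/2$. Every action at $y_i$ pays $1$, leads to $x_i$ with probability $q$, and otherwise stays. Let $u$ equal $0$ on low states and $1/(2q)$ on high states. Then $\bar r_{s,a}-\frac12+P_{s,a}u-u(s)$ equals $-\epsilon/2$ at ordinary probes, $\epsilon/2$ at the altered probe, and $0$ elsewhere. Since $u(s_T)\ge u(s_0)$,
\begin{align}
\E_0\sum_t\big(\tfrac12-r_t\big)\ge\frac\epsilon2\E_0[N],\qquad \E_z\sum_t\big(\tfrac12-r_t\big)\ge-\frac\epsilon2\E_z[N_z]. \label{eq:acct}
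\end{align}
The constant $1/2$ is $0$-sustainable, so the first inequality verifies the premise of \eqref{eq:test}. Fix the resulting $z$, and let $d_i$ be the least number of moves from $x_i$ to the state of $z$. Set
\[
g=\frac{1+\epsilon}{2+\epsilon}\in\Big[\frac12+\frac\epsil5,\ \frac35\Big],\qquad
h(x_i)=-\big(g-\tfrac12\big)d_i,\qquad h(y_i)=h(x_i)+\frac{1-g}{q}.
\]
In $M_z$, the policy that follows shortest paths to $z$ and then plays it satisfies \eqref{eq:sus} with equality. The span of $h$ is at most $H/2+(\log_2S)/10\le H$, so $\rho^H\ge g$. By \eqref{eq:acct},
\[
\E_z[\Regret^H(T)]\ge\frac{\epsilon T}{5}-\frac{\epsilon T}{40}\ge c\min\left\{T,\frac{HSAT}{\cR^0}\right\}.
\]

\section{Proof of Theorem~\ref{thm:lb2}}\label{app:lb2}
For the first inequality, use two states, padded with duplicate actions and unreachable copies of the second state. At the initial state, \emph{staying} pays $g=\frac12+\frac{1-\gamma}8$. \emph{Leaving} pays $1$ and leads to the second state, which pays $0$ and leads back. The constant $g$ is $1$-sustainable, with $h=g$ at the first state and $h=0$ at the second. If the learner stays $n$ times, then
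\[
\Regret^1(T)\ge\frac{1-\gamma}8(T-n)-\frac12.
\]
The policy that always leaves shows that $(1-\gamma)V^{*,\gamma}$ is at least $\frac1{1+\gamma}$ and $\frac\gamma{1+\gamma}$ at the two states. So each stay adds at least $\frac1{1+\gamma}-g\ge\frac{1-\gamma}8$ to $\Regret_\gamma(T)$. A round trip adds at least $0$, and an unfinished trip at least $-\frac12$. Adding the two bounds proves the first inequality.

For the second, use the construction of Appendix~\ref{app:lb1} with $q=(1-\gamma)/\gamma$. Now moves pay $1/3$. At $y_i$, action $1$ pays $2/3$ and stays. Every other action there pays $1$, leads to $x_i$ with probability $q$, and otherwise stays. Let $g$ equal $1/3$ on low states and $2/3$ on high states. This function is $0$-sustainable through action $1$. The quantity
\[
\xi(s,a)=\bar r_{s,a}-g(s)+\frac{P_{s,a}g-g(s)}{q}
=\bar r_{s,a}+\frac{\gamma P_{s,a}g-g(s)}{1-\gamma}
\]
equals $-\epsilon/3$ at ordinary probes, $\epsilon/3$ at the altered probe, and $0$ elsewhere. Summing the first expression as in \eqref{eq:acct} gives
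\[
\cR^0\ge\frac\epsilon3\E_0[N],\qquad \E_z\sum_t\big(g(s_t)-r_t\big)\ge-\frac\epsilon3\E_z[N_z].
\]
Fix $z$ as in \eqref{eq:test}. In $M_z$, consider the policy that plays action $2$ at high states, follows shortest paths to $z$, and then plays $z$. A discounted sum of the second expression for $\xi$ shows that, with the expectation taken under this policy from $s$,
\[
(1-\gamma)V^{*,\gamma}_s\ge g(s)+\frac\epsilon3(1-\gamma)\,\E\sum_{t\ge0}\gamma^t\mathbf 1\{z_t=z\}
\stackrel{(a)}{\ge}g(s)+\frac\epsilon3\cdot\frac12\cdot\frac12\cdot\frac25.
\]
In (a), leaving a high state has expected discount $\frac{\gamma q}{1-\gamma+\gamma q}=\frac12$. The moves have discount at least $\gamma^{\log_2S}\ge\frac12$. The first run of plays of $z$ has normalized discounted length $\frac1{2+\epsilon}\ge\frac25$ in expectation. Hence $\E_z[\Regret_\gamma(T)]\ge\epsilon T/30-\epsilon T/60$. This is the claim, since $q\le2(1-\gamma)$.

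\section{Proof of Corollary~\ref{cor}}
For (i), take $L=\sqrt{(1+H)T/(SA\iota^7)}$. If this is less than $2$, the trivial bound $T$ suffices. Part (ii) follows in the same way.

For (iii), \citet[Theorem~1]{liu2020} show that, for $T>SA$, every learner has expected $\gamma$-regret at least $c\sqrt{SAT}$ on some cycle of $S$ bandit problems. All states in their construction have the same largest mean reward, so there $\Regret_\gamma=\Regret^0$. Thus $\cR^0\ge c\sqrt{SAT}$.

Take $L=\max\{2,\cR^0/(SA)\}$. Then $SAL$ and $T/L$ are both at most $C\cR^0\le C\cR^H$. If $H<2\log_2S$, it follows that $HT/L\le C\iota\cR^H$. Otherwise Theorem~\ref{thm:lb1} gives $\min\{T,HT/L\}\le C\cR^H$. The regret never exceeds $T$, and the failure event adds at most $1$ to its expectation. The claim now follows from Theorem~\ref{thm:ub}.

\section{Proof of Lemma~\ref{lem:w}}
Call $f:\cS\to[1,e]$ a \emph{subsolution} if every $s$ has an action $a$ with $B(\bar r_{s,a},f(s))\le(P_{s,a}\sqrt f)^2$. This condition holds automatically where $f(s)=1$, so the constant $1$ is a subsolution. Let $w$ be the pointwise supremum of all subsolutions. It is itself a subsolution, because there are finitely many actions, $B$ is continuous, and the right side is monotone in $f$. This gives the first inequality.

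For the second, consider
\[
Y(b,k)=e^{b/2}+\tfrac12e^{-3b/2}k+50k^2,\qquad X(b,k)=Y(b,k)^2.
\]
On the segment $[-1,1]\times\{0\}$, the functions $Y$, $\partial_bY$, $\partial_kY$ and $\partial^2_{bb}Y$ are positive. So is the Hessian determinant of $Y$, which equals $25e^{b/2}-\frac9{16}e^{-3b}$. On this segment we also have $\ln X=b$ and $X\partial_kX=1$. By smoothness and compactness, there are universal $\theta_0,C_1>0$ with the following properties. On $[-1,1]\times[-\theta_0,\theta_0]$, the function $Y$ is positive, jointly convex, and increasing in each argument. Moreover, for $|b|\le1$ and $|k|,|k'|\le\theta\le\theta_0$,
\begin{align}
|\ln X(b,k)-b|\le C_1\theta,\qquad |X(b,k)\,\partial_kX(b,k')-1|\le C_1\theta. \label{eq:taylor}
\end{align}

Let $g$ be $H$-sustainable through $\pi$ and $h$, and put $\theta=\eta(1+H)$. We must show that $\ln w\ge g-C\theta$. This is trivial if $\theta>\min\{\theta_0,1/(2C_1)\}$, so assume otherwise. Define
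\[
b(s)=g(s)-2C_1\theta,\qquad k(s)=\eta h(s),\qquad f(s)=\max\{1,X(b(s),k(s))\}.
\]
By \eqref{eq:taylor},
\begin{align}
g(s)-3C_1\theta\le\ln X(b(s),k(s))\le g(s)-C_1\theta. \label{eq:sandwich}
\end{align}
So $f\le e$, and it suffices to show that $f$ is a subsolution.

Fix $s$ with $f(s)>1$. Write $r=\bar r^\pi(s)$ and $k'=k(s)-\eta(r-g(s))\in[-\theta,\theta]$. By Jensen's inequality, \eqref{eq:sus} and monotonicity,
\[
(P^\pi\sqrt f)(s)\ge Y\big((P^\pi b)(s),(P^\pi k)(s)\big)\ge Y(b(s),k').
\]
On the other hand,
\[
f(s)\big(f(s)-X(b(s),k')\big)\stackrel{(a)}{\le}\eta\big(r-g(s)+C_1\theta\big)\stackrel{(b)}{\le}\eta\big(r-\ln f(s)\big),
\]
where (a) uses the mean value theorem, \eqref{eq:taylor} and $|r-g(s)|\le1$, and (b) uses \eqref{eq:sandwich}. Therefore
\[
B(r,f(s))\le X(b(s),k')\le(P^\pi\sqrt f)(s)^2\le\sum_a\pi(a\mid s)\big(P_{s,a}\sqrt f\big)^2.
\]
Since $B$ is affine in $r$, some single action satisfies the required inequality.

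\section{Proof of Lemma~\ref{lem:std}}
We use the following form of the inequality of \citet{freedman1975}. Let $(X_i)$ be martingale differences with $|X_i|\le1/\mu$ and conditional variances $\sigma_i^2$. With probability at least $1-e^{-x}$,
\begin{align}
\sum_{i\le n}X_i\le\mu\sum_{i\le n}\sigma_i^2+\frac x\mu\qquad\text{for all }n. \label{eq:freedman}
\end{align}
This follows from $e^u\le1+u+u^2$ for $|u|\le1$ and the maximal inequality for nonnegative supermartingales.

For (i), Hoeffding's inequality gives $|\hat r_{z,n}-\bar r_z|\le\sqrt{\iota/n}$ for all $z$ and $n\le T$, except with probability $2SATe^{-2\iota}$. Also $\eta\sqrt{\iota/n}\le\eta^2+\iota/n$. The second statement is \eqref{eq:freedman} with $\mu=\eta$.

For (ii), let $\sigma^2$ be the variance of $w$ under $P_z$. By Lemma~\ref{lem:w}, the variable $w(s'_{z,i})-B(r_{z,i},w(s))$ has mean at least
\[
P_zw-(P_z\sqrt w)^2\ge\frac{\sigma^2}{4e}\ge\frac{\sigma^2}{11},
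\]
because squaring is $2\sqrt e$-Lipschitz on $[1,\sqrt e]$. Its variance is at most $2\sigma^2+2\eta^2$. Apply \eqref{eq:freedman} to its negated centered version, with $\mu=1/22$, for each $s$.

For (iii), the summand on the left equals $V_t(s_{t+1})-P_tV_t+\eta(r_t-\bar r_t)/V_t(s_t)$. This is a martingale difference bounded by $3$, with conditional variance at most $2\Var_t(V_t)+2\eta^2$. Apply \eqref{eq:freedman} with $\mu=1/3$, for each pair and each starting time.

For (iv), use $\Var_t(V_t^2)\le4e^2\Var_t(V_t)\le30\Var_t(V_t)$ and $\mu=1/60$.

With $x=\iota$ throughout, the failure probabilities sum to at most $(2SAT+1+S+SAT+1)e^{-\iota}\le6SATe^{-\iota}$.

\section{Proof of Lemma~\ref{lem:unif}}
Write $m_I=\sum_{t\in I}1/n_t\le SA\iota$. We first show that, with probability at least $1-4e^{-\iota}$, every interval $I$ and every $\phi:\cS\to[0,1]$ with at most $k$ nonzero values satisfy
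\begin{align}
\Err_I(\phi)\le2\lambda\sum_{t\in I}\Var_t(\phi)+\frac{C\iota}{\lambda}(\iota k+m_I). \label{eq:sparse}
\end{align}
The case $k=0$ is trivial. Fix $\phi$ with exactly $k\ge1$ nonzero values, all multiples of $1/T$. There are at most $(ST)^k\le e^{k\iota}$ such functions. Let $\sigma_z^2$ be the variance of $\phi$ under $P_z$, and put
\[
\chi_z=\max_{0\le n\le T}\left(\lambda\Big|\sum_{i\le n}\big(\phi(s'_{z,i})-P_z\phi\big)\Big|-\lambda^2n\sigma_z^2\right)\ge0.
\]
These variables are independent, and $\Pr(\chi_z>x)\le2e^{-x}$ by \eqref{eq:freedman}. Hence
\[
\E\exp\Big(\frac12\sum_z(\chi_z-\iota)_+\Big)\le(1+2e^{-\iota})^{SA}\le e.
\]
So $\sum_z(\chi_z-\iota)_+\le6k\iota$, except with probability $e^{1-3k\iota}$. By definition, $\varepsilon_t(\phi)\le\lambda\Var_t(\phi)+\chi_{z_t}/(\lambda n_t)$. On this event, using $\sum_{t:z_t=z}1/n_t\le\iota$, we get for all $I$
\[
\sum_{t\in I}\varepsilon_t(\phi)\le\lambda\sum_{t\in I}\Var_t(\phi)+\frac{\iota m_I+6k\iota^2}{\lambda}.
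\]
Next apply \eqref{eq:freedman} along the trajectory, for both signs and every starting time. Except with probability $2Te^{-3k\iota}$, for all $I$,
\[
\Big|\sum_{t\in I}\big(\phi(s_{t+1})-P_t\phi\big)\Big|\le\lambda\sum_{t\in I}\Var_t(\phi)+\frac{3k\iota}\lambda.
\]
Summed over $\phi$ and $k$, the failure probabilities total at most $2\sum_{k\ge1}e^{-k\iota}\le4e^{-\iota}$. Rounding a general $\phi$ down to multiples of $1/T$ does not enlarge its support, and it changes $\Err_I(\phi)$ and $\sum_{t\in I}\Var_t(\phi)$ by at most $2$ each. This proves \eqref{eq:sparse}. The rest of the argument is deterministic.

Part (i) is \eqref{eq:sparse} with $\phi=f/2$ and $k=S$.

For (ii), the slice $f_y$ has $k_y=|\{s:f(s)>y\}|$ nonzero values, and
\begin{align}
\sum_yy\,k_y=\sum_s\sum_{y<f(s)}y\le2\|f\|_1. \label{eq:mass}
\end{align}
Apply \eqref{eq:sparse} to $f_y/y$, multiply by $y$, and sum over $y$. The remainder $\min\{f,2^{-J}\}$ has $\Err_I$ at most $2|I|/T\le2m_I$. This gives (ii).

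For (iii), write $x_y=\min\{(x-y)_+,y\}$ for a number $x$, and define
\[
\varphi_y(x)=\int_0^x\frac{u_y}{y}\,du,\qquad\varphi=\sum_y\varphi_y.
\]
Then $0\le\varphi'\le J+1\le2\iota$. Each $\varphi_y'$ is nondecreasing and $(1/y)$-Lipschitz, so
\[
\varphi_y(x')-\varphi_y(x)-\varphi_y'(x)(x'-x)\ge\frac y2\big(\varphi_y'(x')-\varphi_y'(x)\big)^2=\frac{(x'_y-x_y)^2}{2y}.
\]
Take $x=f(s_t)$ and $x'=f(s')$, average over $s'\sim P_t$, and sum over $y$. This gives
\[
\tfrac12\cE_t(f)\le P_t(\varphi\circ f)-\varphi(f(s_t))+2\iota\big(f(s_t)-P_tf\big)_+.
\]
Summing over $t\in I$ and telescoping,
\begin{align}
\frac12\sum_{t\in I}\cE_t(f)\le\Err_I(\varphi\circ f)+2\iota\|f\|_1+2\iota\sum_{t\in I}\big(f(s_t)-P_tf\big)_+. \label{eq:energy}
\end{align}
Since $\varphi$ vanishes on $[0,2^{-J}]$, we have $\varphi\circ f=\sum_y\psi_y$, where $\psi_y=\varphi(y+f_y)-\varphi(y)$. The function $\psi_y$ takes values in $[0,2\iota y]$, has at most $k_y$ nonzero values, and satisfies $\Var_t(\psi_y)\le4\iota^2\Var_t(f_y)$. Applying \eqref{eq:sparse} to $\psi_y/(2\iota y)$ and using \eqref{eq:mass},
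\[
\Err_I(\varphi\circ f)\le4\iota\lambda\sum_{t\in I}\cE_t(f)+\frac{C\iota^2}{\lambda}\kappa_I(f).
\]
As $4\iota\lambda\le1/4$, substituting into \eqref{eq:energy} and rearranging proves (iii).

\end{document}
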